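# Lower Bounds for Knot Selection in Marginal Generalized Additive Models for Correlated Data

Claude

*Autonomous unpublished manuscript*

The spline quadratic inference function (QIF) estimator of Xue, Qu, and Zhou attains the optimal rate $n^{-r/(2r+1)}$ when the order of the number of knots is prescribed. Their procedure instead chooses that number by a BIC built on the minimized QIF. We show that the optimal rate does not extend to this choice. Suppose that splines of order $r$ are used, that the search starts at a fixed number of knots, and that the additive components and the positive joint density of a cluster's covariates have $r$ continuous derivatives. Under regularity conditions on the link, errors, and basis matrices, the $L_2$ error is at least of order $(\log n/n)^{r/(4r+1)}$, unless all components are polynomials of degree below $r$. This is slower than $n^{-1/4}$ for every $r$. For the identity link with constant variance, we give conditions under which this order is exact and find the constant. In that model the estimator is inconsistent if the covariates are iid across visits, and relevant variables can be dropped. If the covariates are uniform and the errors Gaussian, no function of the minimized QIFs on a dyadic grid of up to $n^\gamma$ knots, $\gamma<1/4$, can adapt to unknown smoothness.

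KEY WORDS: Adaptation; BIC; Lower bound; Overidentifying restrictions; Polynomial spline; Quadratic inference function; SCAD.

## 1. INTRODUCTION

A likelihood is often unavailable for correlated responses, which makes smoothing parameters hard to choose. The quadratic inference function of Qu, Lindsay, and Li (2000) offers a substitute. It combines the estimating equations of several working correlations, and its differences behave like likelihood ratio statistics. Xue, Qu, and Zhou (2010), henceforth XQZ, used it with polynomial splines to fit marginal generalized additive models. They obtained the rate $n^{-r/(2r+1)}$ and consistent variable selection, assuming that the number of knots is of order $n^{1/(2r+1)}$. To choose that number from the data, they added a BIC penalty to the minimized QIF.

We know of no convergence theory for the resulting estimator. Wang et al. (2014) extended the results of XQZ to partially linear models with many covariates, but again for a prescribed spline dimension, of order $n^b$ with $1/(4r)\le b<1/4$. Wang and Qu (2009) proved consistency of a QIF-based BIC for parametric submodels of one full model. Knot selection differs because each candidate brings its own moment conditions. The minimized QIF then measures how much the working correlations disagree about the best spline, and they can agree on a poor one.

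In this article we determine what this costs. For smooth covariate densities and a search that starts at a fixed number of knots, we prove the following under the conditions of Section 3.

1. With $N$ knots, the squared approximation error is of order $N^{-2r}$, but it contributes only $O(nN^{-4r})$ to the minimized QIF. The BIC therefore stops early, and the $L_2$ error is at least of order $(\log n/n)^{r/(4r+1)}$. This holds at every smooth nonpolynomial regression function, and it covers nonlinear links.
2. For the identity link with constant variance, the bound is attained in some designs, with an explicit constant. In others, including the continuous-response simulation designs of XQZ, the smallest candidate is chosen with probability tending to 1.
3. In those simulation designs, changing the penalty does not restore adaptivity. On a dyadic grid of up to $n^\gamma$ knots, $\gamma<1/4$, the minimized QIFs have asymptotically the same joint law, in total variation, for all regression functions whose slopes are $O(n^{-\beta})$ for some $\beta>0$.

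Several ingredients have precedents. Tests of overidentifying restrictions have no power in certain directions (Newey 1985). Andrews and Lu (2001) analyzed BIC rules based on such tests for finitely many models. Zhu, Fung, and He (2008) showed that the leading bias of a regression spline does not depend on the working correlation, which is the closest precedent for our Lemma 3. The product-of-errors argument in that lemma is familiar from series estimation (Donald and Newey 1994). Stankewitz (2020) found a related loss of rate when stopping rules for inverse problems use oversmoothed residuals. Our contributions are the pointwise lower bound, its sharp form, and the impossibility result for arbitrary rules.

Section 2 sets out the model and the criterion. Section 3 states the results, Section 4 gives examples, and Section 5 discusses their scope. All proofs are in the Appendix.

## 2. THE MARGINAL MODEL AND THE KNOT SELECTION CRITERION

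Let $(\mathbf Y_i,\mathbf X_i)$, $i=1,\dots,n$, be iid copies of $(\mathbf Y,\mathbf X)$, where $\mathbf Y\in\mathbb R^m$, $\mathbf X=(X_1,\dots,X_m)$, and $X_j\in[0,1]^d$. Both $m\ge2$ and $d$ are fixed. For a known inverse link $\mu$, the model is

$$E(Y_j\mid\mathbf X)=\mu\{\eta(X_j)\},\qquad \eta(x)=\alpha_0+\sum_{l=1}^d\alpha_l(x^{(l)}),\qquad \int_0^1\alpha_l=0,$$

with known variance function $V$. Put $\mathbf e=\mathbf Y-E(\mathbf Y\mid\mathbf X)$. We call the case $\mu(t)=t$, $V\equiv1$ the *linear model*. For a function $s$, write $s(\mathbf X)=(s(X_1),\dots,s(X_m))^T$. The symbol $\|\cdot\|$ denotes the Lebesgue $L_2$ norm, the Euclidean norm, or the operator norm.

Let $\mathcal S_N$ be the splines of order $r\ge2$, that is, of degree $r-1$, on $N$ equal subintervals of $[0,1]$. There are thus $N-1$ interior knots. Let $\mathcal A$ be the square-integrable additive functions, and let $\mathcal A_N$ be those with components in $\mathcal S_N$. The dimension of $\mathcal A_N$ is $D_N=1+d(N+r-2)$.

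Let $\mathbf M_0=\mathbf I,\mathbf M_1,\dots,\mathbf M_K$ be symmetric basis matrices, with $K\ge1$. Put $u=(V\circ\mu)^{-1/2}$ and $w=\mu'u$. The extended score at $s$, in the direction $v=(v_0,\dots,v_K)\in\mathcal A^{K+1}$, is

$$g(s)[v]=\sum_{j=1}^m z_j(v,s)\,u\{s(X_j)\}\,[Y_j-\mu\{s(X_j)\}],\qquad \mathbf z(v,s)=\sum_{k=0}^K\mathbf M_k\,\{v_k\,w(s)\}(\mathbf X).$$

In the linear model $\mathbf z(v,s)=\mathbf z(v)$ does not depend on $s$. It vanishes identically for constant directions $v$ with $\sum_kv_k\mathbf M_k\mathbf 1=\mathbf 0$, and we let $\mathcal V$ be their orthogonal complement in $\mathcal A^{K+1}$. In other models let $\mathcal V=\mathcal A^{K+1}$.

In an orthonormal basis of $\mathcal V_N=\mathcal V\cap\mathcal A_N^{K+1}$, the score of cluster $i$ is a vector $\mathbf g_i(s)$. Put $\mathbf G=n^{-1}\sum_i\mathbf g_i$ and $\mathbf C=n^{-1}\sum_i\mathbf g_i\mathbf g_i^T$. The QIF is

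$$Q_N(s)=n\,\mathbf G(s)^T\mathbf C(s)^{-}\mathbf G(s)=\sup_{v\in\mathcal V_N}\frac{\{\sum_ig_i(s)[v]\}^2}{\sum_ig_i(s)[v]^2},\tag{1}$$

with $0/0=0$. This is the criterion of XQZ, with a generalized inverse where one is needed.

Let $T_N=\inf_{s\in\mathcal A_N}Q_N(s)$. Let $\widetilde\eta_N$ be a minimizer, or 0 if none exists. The rule under study is

$$\widehat N=\operatorname*{argmin}_{\underline N\le N\le\overline N}\ \{T_N+\pi_nD_N\}.\tag{2}$$

XQZ take $\pi_n=\log n$ and do not specify the search range. We allow any weight with $\liminf\pi_n>0$ and $\pi_n=o(n)$, which includes the AIC. Unless stated otherwise, $\underline N$ is fixed, while $\overline N\le\infty$ may depend on $n$.

For variable selection, XQZ keep the selected knots and minimize

$$Q_{\widehat N}(s)+n\sum_{l=1}^dp_{\lambda_n}(\|s_l\|_n),\qquad s\in\mathcal A_{\widehat N}.\tag{3}$$

Here $\|s_l\|_n$ is the empirical norm of the $l$th centered component. The SCAD penalty $p_\lambda$ (Fan and Li 2001) is nondecreasing, equals $\lambda t$ on $[0,\lambda]$, and is a constant of order $\lambda^2$ beyond $3.7\lambda$.

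## 3. METHODOLOGY AND THEORY

### 3.1 A Lower Bound for General Link Functions

We use the following conditions.

(C1) $\mathbf X$ has a strictly positive density on $[0,1]^{md}$ with $a$ continuous derivatives, for an integer $1\le a\le r$.

(C2) Each $\alpha_l$ has $r$ continuous derivatives, and at least one is not a polynomial of degree below $r$.

(C3) $\mu\in C^{r+1}(\mathbb R)$ and $V\circ\mu\in C^r(\mathbb R)$, with $\mu'>0$ and $V\circ\mu>0$. The eigenvalues of $\operatorname{cov}(\mathbf e\mid\mathbf X)$ are bounded away from 0, and $E(\|\mathbf e\|^4\mid\mathbf X)$ is bounded.

(C4) The matrices $\mathbf M_k$ are linearly independent. Either each has a constant diagonal, or $X_1,\dots,X_m$ are identically distributed.

(C5) One of the following holds: (i) the model is linear; (ii) the vectors $\mathbf M_k\mathbf 1$ are linearly independent; (iii) $1/w(\eta)$ is not an additive function.

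Condition (C4) holds for the exchangeable basis and for the two-matrix AR-1 basis. Condition (C5) keeps the score covariance nonsingular. Part (ii) holds for that AR-1 basis when $m\ge3$. Part (iii) holds for logistic and Poisson models with at least two relevant covariates, since $2\cosh(\eta/2)$ and $e^{-\eta/2}$ then have a nonzero mixed derivative. The conditions thus cover the three simulation models of XQZ.

Define $N^*=\lceil(n/\pi_n)^{1/(2r+2a+1)}\rceil$.

**Theorem 1.** Assume (C1)–(C5).

(a) There are constants $c,C>0$ such that, with probability tending to 1,

$$\widehat N\le CN^*\qquad\text{and}\qquad\inf_{s\in\mathcal A_{\widehat N}}\|s-\eta\|\ge c\,(\pi_n/n)^{r/(2r+2a+1)}.$$

(b) Suppose instead that $\underline N$ grows, with $\underline N/N^*\to\infty$ and $\underline N^2=o(n)$, and that $\pi_n\to\infty$. Then $\widehat N/\underline N\to1$ in probability.

Part (a) applies to every estimator that uses the selected knots, including any local minimizer of (3) for any $\lambda_n$. Its exponent is that of an inverse problem with degree of ill-posedness $a$. When $a=r$, the squared error is at least of order $n^{-4/9}$ for linear splines and $n^{-8/17}$ for cubic splines. The optimal orders are $n^{-4/5}$ and $n^{-8/9}$.

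One can force the optimal order by searching only among multiples of $n^{1/(2r+1)}$. Part (b) shows that the BIC then asymptotically returns the lower endpoint supplied by the user.

The theorem does not depend on global minimization. It remains true if $T_N$ is the infimum over any nonempty subset of $\mathcal A_N$ containing the splines within a fixed uniform distance of $\eta$.

### 3.2 The Exact Rate in the Linear Model

In the linear model, call $N$ *blind* if some $s^\circ\in\mathcal A_N$ satisfies $Eg(s^\circ)[v]=0$ for all $v\in\mathcal V_N$. The equations with $k=0$ are least squares normal equations, so $s^\circ$ is unique. At a blind $N$ all moment conditions hold, although $s^\circ\ne\eta$ under (C2).

Let $\psi$ be the 1-periodic function that equals the $r$th Bernoulli polynomial divided by $r!$ on $[0,1)$. Put $c_r=\int_0^1\psi^2$, so that $c_2=1/720$. Let $f_{jl}$ be the density of $X_j^{(l)}$, let $f_{jl,j'l'}$ be that of $(X_j^{(l)},X_{j'}^{(l')})$, and put $\rho_l=\sum_jf_{jl}$. Write $v_k(x)=\sum_lv_{kl}(x^{(l)})$, sharing the intercept equally among the terms. For $a=r$, define

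$$\ell(v)=c_r\sum_{k}\sum_{(j,l)\ne(j',l')}M_{k,jj'}\iint v_{kl}(t)\,\frac{\partial^r}{\partial y^r}\left\{\frac{f_{jl,j'l'}(t,y)}{\rho_{l'}(y)}\right\}\alpha_{l'}^{(r)}(y)\,\rho_{l'}(y)\,dy\,dt.$$

Finally, put $\Gamma(v,\delta)=E\{\mathbf z(v)^T\delta(\mathbf X)\}$, $\Omega(v)=E[\{\mathbf z(v)^T\mathbf e\}^2]$, and

$$\kappa=\inf_{\delta\in\mathcal A}\ \sup_{v\in\mathcal V}\ \frac{\{\ell(v)-\Gamma(v,\delta)\}^2}{\Omega(v)}.\tag{4}$$

**Theorem 2.** In the linear model, assume (C1)–(C4) with $a=r$, and let $\pi_n\to\infty$ and $\overline N/N^*\to\infty$. Suppose that $\kappa>0$ and that no $N\ge\underline N$ is blind. Put $L_n=\{4r\kappa n/(d\pi_n)\}^{1/(4r+1)}$. Then, in probability,

$$\widehat N/L_n\to1,\qquad L_n^{2r}\,\|\widetilde\eta_{\widehat N}-\eta\|^2\to c_r\sum_{l=1}^d\|\alpha_l^{(r)}\|^2.$$

Example 3 below satisfies these hypotheses, so Theorem 1 is sharp for $a=r$. If a blind candidate exists, the estimator does not converge to $\eta$ at all.

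**Theorem 3.** In the linear model, assume (C1)–(C4), and let $\pi_n\to\infty$ and $\overline N\to\infty$. Suppose that some $N\ge\underline N$ is blind. Let $N^\circ$ be the smallest such value, with solution $s^\circ$. Then $P(\widehat N=N^\circ)\to1$, and $\widetilde\eta_{\widehat N}\to s^\circ\ne\eta$ in probability.

If also $\lambda_n\to0$ and $\sqrt n\lambda_n\to\infty$, then with probability tending to 1, (3) has a global minimizer, and every global minimizer selects exactly the variables on which $s^\circ$ depends.

The condition on $\lambda_n$ includes every sequence allowed in the selection theorem of XQZ.

### 3.3 Arbitrary Rules Based on the Minimized Criterion

One might hope to repair (2) with a different penalty, a sequence of goodness-of-fit tests, or a generalized cross-validation formula in $T_N$. We now treat all such rules together on a dyadic grid.

Fix $\gamma\in(1/5,1/4)$. Let $\mathcal D_n$ be the powers of 2 in $[1,n^\gamma]$, and put $\mathbf T=(T_N)_{N\in\mathcal D_n}$. For an integer $2\le q\le r$, let $\mathcal H_q$ be the additive functions with $C^q$ components and $\max_l\|\alpha_l^{(q)}\|_\infty\le1$. The grid contains the optimal order $n^{1/(2q+1)}$ for each of these classes.

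**Theorem 4.** In the linear model, assume (C4). Let $\mathbf X$ be uniform on $[0,1]^{md}$, and let $\mathbf e\sim N(\mathbf 0,\boldsymbol\Sigma)$ be independent of $\mathbf X$, with $\boldsymbol\Sigma$ positive definite. Let $\eta=\eta_n$ have $C^1$ components with $\max_l\|\alpha_l'\|_\infty=O(n^{-\beta})$ for some $\beta>0$. Then the total variation distance between the laws of

$$\mathbf T\qquad\text{and}\qquad\Big(\sum_{i=1}^{\nu_N}\xi_i^2\Big)_{N\in\mathcal D_n}$$

tends to 0, where $\nu_N=\dim\mathcal V_N-D_N$ and the $\xi_i$ are iid standard normal.

Thus $\mathbf T$ cannot distinguish $\eta=0$ from a smooth function of size $n^{-0.01}$.

**Corollary 1.** In the model of Theorem 4, let $\check N\in\mathcal D_n$ be any measurable function of $\mathbf T$. Suppose that $\|\widetilde\eta_{\check N}\|^2=O_p(n^{\theta-1})$ when $\eta=0$, for some $0<\theta<\gamma$. Then for each $2\le q\le r$ and $\varepsilon>0$ there is a $c>0$ such that

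$$\liminf_{n\to\infty}\ \sup_{\eta\in\mathcal H_q}P_\eta\big(\|\widetilde\eta_{\check N}-\eta\|^2\ge c\,n^{-2q\theta}\big)\ge1-\varepsilon.$$

The orders $n^{\theta-1}$ and $n^{-2q\theta}$ are the variance and worst-case squared bias of the nonrandom choice $N\asymp n^\theta$. In this sense, reading $\mathbf T$ is no better than ignoring it, and no rule is rate optimal on two of the classes. With cubic splines, a rule with squared error of order $n^{-8/9}$ on $\mathcal H_4$ has worst-case squared error at least of order $n^{-4/9}$ on $\mathcal H_2$.

### 3.4 Knot Selection From the Fitted Curves

The fitted curves retain the information that $\mathbf T$ loses. Following Lepskii (1991), let $N^\dagger$ be the smallest $N\in\mathcal D_n$ such that

$$\|\widetilde\eta_{N'}-\widetilde\eta_N\|^2\le AN'/n\qquad\text{for all }N'\in\mathcal D_n\text{ with }N'\ge N.$$

**Theorem 5.** In the linear model, fix a law of $(\mathbf X,\mathbf e)$ and basis matrices satisfying (C1), (C3), and (C4). For every sufficiently large $A$ there is a $C$ such that, for each $2\le q\le r$,

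$$\sup_{\eta\in\mathcal H_q}P_\eta\big(\|\widetilde\eta_{N^\dagger}-\eta\|>Cn^{-q/(2q+1)}\big)\to0.$$

This selection device is standard. It shows that the loss in Corollary 1 comes from the use of $\mathbf T$, and not from the QIF estimators or the grid.

## 4. EXAMPLES

All three examples concern the linear model under (C3) and (C4), with $\pi_n=\log n$.

### 4.1 Example 1: Covariates Independent Across Visits

Suppose that (C1) and (C2) hold and that $X_1,\dots,X_m$ are iid. The errors may be correlated. Let $s^\circ$ be the projection of $\eta$ on $\mathcal A_N$ in $L_2(P_{X_1})$, and put $b=\eta-s^\circ$. For $v_k\in\mathcal A_N$, the expectation $E\{v_k(X_j)b(X_{j'})\}$ vanishes when $j=j'$ by orthogonality. It vanishes when $j\ne j'$ because $Eb(X_{j'})=0$.

Hence every $N$ is blind. By Theorem 3, the BIC selects $\underline N$ with probability tending to 1, and the estimator is inconsistent.

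For uniform covariates, any component orthogonal to $\mathcal S_{\underline N}$ is dropped by (3). With linear splines, $\cos(2\pi\underline Nt)$ is such a component, whatever its amplitude.

The continuous-response simulations of XQZ use iid uniform covariates. In their Table 1, the error of the linear spline oracle fit with exchangeable correlation falls from 0.0103 to 0.0085 as $n$ doubles from 250 to 500. The rate $n^{-4/5}$ would give about 0.0059. This is compatible with a nonvanishing bias, although two sample sizes cannot establish one.

### 4.2 Example 2: A Missed Variable in Every Design

Take any density satisfying (C1), and let $\eta(x)=\alpha_1(x^{(1)})$. The requirements $\int\alpha_1=0$ and $\Gamma(v,\eta)=0$ for $v\in\mathcal V_{\underline N}$ are finitely many linear constraints. Some nonzero polynomial $\alpha_1$ therefore satisfies them. It is orthogonal to $\mathcal S_{\underline N}$ in $L_2(\rho_1)$, so (C2) holds.

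Now $\underline N$ is blind with $s^\circ=0$. By Theorem 3, the procedure selects the empty model with probability tending to 1.

### 4.3 Example 3: A Design That Attains the Lower Bound

Let $m=2$ and $d=1$, with the exchangeable basis. Put $\varphi(t)=t^r-1/(r+1)$. Let $\mathbf X$ have density $1+\omega\varphi(x_1)\varphi(x_2)$ with $0<|\omega|\le1$, and let $\eta=\varphi$.

The marginals are uniform, so the equations with $k=0$ force $s$ to be the $L_2$ projection $s_N$ of $\varphi$ on $\mathcal S_N$. There,

$$Eg(s_N)[v]=2\omega\,\|\varphi-s_N\|^2\int_0^1v_1\varphi.$$

This is nonzero for $v_1(t)=t-1/2$, so no $N$ is blind.

For $v=(-\omega\|\varphi\|^2\varphi,\ \varphi)$ we have $\Gamma(v,\cdot)=0$ and $\ell(v)=2\omega c_r(r!)^2\|\varphi\|^2\ne0$. Hence $\kappa>0$. By Theorem 2, the error has exact order $(\log n/n)^{r/(4r+1)}$.

## 5. DISCUSSION

Our results do not contradict the theorems of XQZ, which prescribe the order of the number of knots. They show that the proposed BIC cannot replace that assumption, for either the convergence rate or selection consistency. The likelihood ratio analogy applies to nested models that share a set of moment conditions. It fails when the moment conditions change with the model.

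Several cases remain outside our results. Condition (C1) excludes covariates that are constant within a cluster. Condition (C5) excludes, for example, a logistic model with one relevant covariate and the exchangeable basis. Sharpness is proved only for the linear model with $a=r$. Theorem 4 is limited to uniform covariates, Gaussian errors, and the dyadic grid. The constant $A$ in Theorem 5 depends on the design and the error moments, and it would need calibration in practice.

## APPENDIX: PROOFS OF THEOREMS

Constants $c,C>0$ do not depend on $n$ or $N$ and may change from line to line. "Whp" means with probability tending to 1.

We use two standard facts about the B-splines $B_\nu$ of $\mathcal S_N$, normalized to sum to 1 (Schumaker 2007, chaps. 4 and 6).

- We have $\|\sum t_\nu B_\nu\|^2\asymp N^{-1}\sum t_\nu^2$. Consequently $\|s\|_\infty\le C\sqrt N\|s\|$ on $\mathcal A_N$.
- There is a linear projection $I_N$ of $C[0,1]$ onto $\mathcal S_N$ with $|I_N\varphi(t)|\le C\sup_{|y-t|\le r/N}|\varphi(y)|$.

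The first lemma is classical (Barrow and Smith 1978; Zhou, Shen, and Wolfe 1998). We include a proof of the form we need.

**Lemma 1.** Let $\rho$ be continuous and positive on $[0,1]$, and let $\Pi$ be the $L_2(\rho)$ projection onto $\mathcal S_N$.

(a) For $\varphi\in C^q$ with $1\le q\le r$, $\|\varphi-\Pi\varphi\|_\infty\le CN^{-q}\|\varphi^{(q)}\|_\infty$.

(b) For $\varphi,\chi\in C^r$, $\|N^r(\varphi-\Pi\varphi)-\varphi^{(r)}\psi(N\cdot)\|\to0$ and

$$N^{2r}\int\chi\,(\varphi-\Pi\varphi)\,\rho\to c_r\int\chi^{(r)}\varphi^{(r)}\rho.$$

*Proof.* The matrix $(N\int B_\nu B_{\nu'}\rho)$ has fixed bandwidth and eigenvalues in $[c,C]$. The entries of the inverse of such a matrix decay geometrically away from the diagonal, uniformly in $N$ (Demko 1977). Thus $\Pi$ is uniformly bounded in the supremum norm. Taylor's theorem gives (a) for $I_N$, and hence for $\Pi$.

For (b), put $F=\varphi-N^{-r}\varphi^{(r)}\psi(N\cdot)$. Let $P_t$ be the Taylor polynomial of $\varphi$ at $t$ of degree $r$. The function $P_t-N^{-r}\varphi^{(r)}(t)\psi(N\cdot)$ lies in $\mathcal S_N$, because $\psi\in C^{r-2}$ and the leading coefficients cancel. Within distance $r/N$ of $t$ it differs from $F$ by $o(N^{-r})$, uniformly in $t$. Hence $F-I_NF$, and therefore $F-\Pi F$, is uniformly $o(N^{-r})$.

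The translates of an interior B-spline by multiples of $1/N$ sum to 1, and $\psi$ has mean 0. So $\int B_\nu\psi(N\cdot)=0$ for all but $O(1)$ indices $\nu$. By uniform continuity, $\int B_\nu\rho\varphi^{(r)}\psi(N\cdot)$ is uniformly $o(1/N)$ for those indices. It is $O(1/N)$ for the others. Therefore

$$\|\Pi\{\varphi^{(r)}\psi(N\cdot)\}\|^2\le CN\sum_\nu\Big\{\int B_\nu\rho\varphi^{(r)}\psi(N\cdot)\Big\}^2\to0.$$

This proves the first claim. For the second, replace $\chi$ by $\chi-\Pi\chi$, apply the first claim twice, and use the weak convergence of $\psi^2(N\cdot)$ to $c_r$. ∎

Under (C2), $\eta$ lies in no $\mathcal A_N$, since a $C^r$ member of $\mathcal S_N$ has zero $r$th derivative. Lemma 1(b) with $\rho=1$ then gives

$$\operatorname{dist}(\eta,\mathcal A_N)^2=\sum_l\operatorname{dist}(\alpha_l,\mathcal S_N)^2\ge cN^{-2r}\qquad\text{for all }N.\tag{A.1}$$

**Lemma 2.** Under (C1)–(C5) there is an $\varepsilon_0>0$ such that

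$$c\|v\|^2\le E\{g(s)[v]^2\}\le C\|v\|^2$$

whenever $v\in\mathcal V$ and $\|s-\eta\|_\infty\le\varepsilon_0$. In the linear model, (C2) is not needed, $\varepsilon_0$ may be any fixed number, and the constants do not depend on $\eta$.

*Proof.* The upper bound is immediate. Conditioning on $\mathbf X$ gives $E\{g(s)[v]^2\}\ge cE\|\mathbf z(v,s)\|^2$.

Write $v_kw(\eta)=t_k+\tilde v_k$, with $t_k$ constant and $\int\tilde v_k=0$. By (C1), $E\|\mathbf z(v,\eta)\|^2$ is at least a constant times its value for uniform $\mathbf X$. That value is

$$\Big\|\sum_kt_k\mathbf M_k\mathbf 1\Big\|^2+\int\Big\|\sum_k\tilde v_k(x)\mathbf M_k\Big\|_F^2\,dx,$$

where $\|\cdot\|_F$ is the Frobenius norm. By (C4), the second term is at least $c\sum_k\|\tilde v_k\|^2$.

In cases (i) and (ii) of (C5), the first term is at least $c\sum_kt_k^2$; case (i) uses the definition of $\mathcal V$. In case (iii), the closed subspace $w(\eta)\mathcal A$ makes a positive angle with the constants, so $\|\tilde v_k\|\ge c\|v_k\|$. In all cases $E\|\mathbf z(v,\eta)\|^2\ge c\|v\|^2$.

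Finally, $E\|\mathbf z(v,s)-\mathbf z(v,\eta)\|^2\le C\varepsilon_0^2\|v\|^2$ for small $\varepsilon_0$. This difference vanishes in the linear model. ∎

For a general link, put $w_j=w\{\eta(X_j)\}$. Multiply the densities $f_{jl}$ and $f_{jl,j'l'}$ of Section 3.2 by the corresponding conditional expectations of $w_j^2$ and $w_jw_{j'}$, and keep the same notation. These functions are $C^a$, and $\rho_l=\sum_jf_{jl}$ is positive. Let $\Pi_l$ be the $L_2(\rho_l)$ projection onto $\mathcal S_N$, and define

$$b_{Nl}=\alpha_l-\Pi_l\alpha_l,\qquad b_N(x)=\sum_lb_{Nl}(x^{(l)}),\qquad s_N=\eta-b_N\in\mathcal A_N.$$

**Lemma 3.** Under (C1)–(C5), $\|E\mathbf G(s_N)\|\le CN^{-r-a}$. In the linear model with $a=r$,

$$\sup_{v\in\mathcal V_N,\ \|v\|\le1}\big|N^{2r}Eg(s_N)[v]-\ell(v)\big|\to0.$$

*Proof.* Let $v\in\mathcal V_N$ with $\|v\|\le1$. Since $\|b_N\|_\infty\le CN^{-r}$, Taylor expansion gives

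$$Eg(s_N)[v]=\sum_{k,j,j',l,l'}M_{k,jj'}\,E\big\{w_jw_{j'}\,v_{kl}(X_j^{(l)})\,b_{Nl'}(X_{j'}^{(l')})\big\}+O(N^{-2r}).$$

There is no remainder in the linear model.

By (C4), $\sum_jM_{k,jj}f_{jl}=m^{-1}\operatorname{tr}(\mathbf M_k)\rho_l$. The terms with $(j,l)=(j',l')$ therefore sum to multiples of $\int v_{kl}b_{Nl}\rho_l$, which is 0.

Every other expectation equals

$$\int v_{kl}(t)\Big\{\int F_t\,b_{Nl'}\,\rho_{l'}\Big\}dt,\qquad F_t=f_{jl,j'l'}(t,\cdot)/\rho_{l'}.$$

In the inner integral we may replace $F_t$ by $F_t-\Pi_{l'}F_t$. By Lemma 1(a), that integral is $O(N^{-r-a})$ uniformly in $t$, which proves the first claim.

When $a=r$, Lemma 1(b) gives the pointwise limit of $N^{2r}$ times the inner integral. The convergence is bounded, so it also holds in $L_2(dt)$. The Cauchy–Schwarz inequality gives the second claim. ∎

In the linear model, let $\mathbf B_i$ and $\mathbf Z_i$ be the matrices of $\delta\mapsto\delta(\mathbf X_i)$ on $\mathcal A_N$ and of $v\mapsto\mathbf z_i(v)$ on $\mathcal V_N$, in orthonormal bases. Both have norm at most $C\sqrt N$, and

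$$\mathbf g_i(s+\delta)=\mathbf g_i(s)-\mathbf Z_i^T\mathbf B_i\delta.$$

Put $\boldsymbol\Gamma_n=n^{-1}\sum_i\mathbf Z_i^T\mathbf B_i$ and $\boldsymbol\Gamma=E\boldsymbol\Gamma_n$. Let $\boldsymbol\Omega$ be the matrix of $\Omega$ on $\mathcal V_N$.

Let $v_\delta$ be the projection of $(\delta,0,\dots,0)$ on $\mathcal V_N$. Then $\mathbf Z_iv_\delta=\mathbf B_i\delta$ and $\|v_\delta\|\le\|\delta\|$. Testing against $v_\delta$ gives the lower bound in the first relation below, and $E(\mathbf e\mid\mathbf X)=\mathbf 0$ gives the second:

$$c\|\delta\|\le\|\boldsymbol\Gamma\delta\|\le C\|\delta\|,\qquad\|E\mathbf C(s)-\boldsymbol\Omega\|\le C\|s-\eta\|_\infty^2.\tag{A.2}$$

In the next two lemmas, $s\in\mathcal A_N$ is nonrandom with $\|s-\eta\|_\infty\le\varepsilon_0$, under the conditions of Lemma 2. We apply them with $s=s_N$ unless stated otherwise. Let $\Xi_N=\|\mathbf C(s)-E\mathbf C(s)\|$. In the linear model, add to $\Xi_N$ the corresponding deviations of the sample means of $\mathbf Z_i^T\mathbf B_i$, $\mathbf Z_i^T\mathbf Z_i$, and $\mathbf B_i^T\mathbf B_i$.

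**Lemma 4.** For $N\le n$ and $x\ge N$,

$$E\,\Xi_N^2\le CN^2/n,\qquad P\{n\|\mathbf G(s)-E\mathbf G(s)\|^2>Cx\}\le CN/x^2.$$

*Proof.* We have $\|\mathbf g_i(s)\|^2\le CN(1+\|\mathbf e_i\|^2)$. Each matrix averaged in $\Xi_N$ thus has expected squared Frobenius norm at most $CN^2$, which gives the first bound.

The variable $n\|\mathbf G-E\mathbf G\|^2$ has mean $\operatorname{tr}\operatorname{cov}(\mathbf g_i)\le CN$. By Lemma 2, its variance is at most

$$2\|\operatorname{cov}(\mathbf g_i)\|_F^2+n^{-1}E\|\mathbf g_i-E\mathbf g_i\|^4\le CN.$$

Chebyshev's inequality gives the second bound. ∎

**Lemma 5.** In the linear model, the following hold when $\Xi_N$ is below a small constant.

(a) If $\|\delta\|\ge C\|\mathbf G(s)\|$, then $Q_N(s+\delta)\ge cn\|\delta\|^2/(1+N\|\delta\|^2)$.

(b) If $\sqrt N\|\delta\|\le1$, then $\|\mathbf C(s+\delta)-\mathbf C(s)\|\le C\sqrt N\|\delta\|$.

(c) If $N\|\mathbf G(s)\|^2$ is below a small constant, then $Q_N$ attains its infimum, and every minimizer is within $C\|\mathbf G(s)\|$ of $s$.

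*Proof.* For (a), use $v=-v_\delta$ in (1). Then

$$n^{-1}\sum_ig_i(s+\delta)[v]=v^T\mathbf G(s)+n^{-1}\sum_i\|\mathbf B_i\delta\|^2\ge c\|\delta\|^2,$$

$$n^{-1}\sum_ig_i(s+\delta)[v]^2\le2v^T\mathbf C(s)v+2n^{-1}\sum_i\|\mathbf B_i\delta\|^4\le C\|\delta\|^2(1+N\|\delta\|^2).$$

Part (b) follows from the Cauchy–Schwarz inequality and the bound $n^{-1}\sum_i(v^T\mathbf Z_i^T\mathbf B_i\delta)^2\le CN\|\delta\|^2\|v\|^2$.

For (c), Lemma 2 gives $Q_N(s)\le Cn\|\mathbf G(s)\|^2$. By (a), $Q_N$ exceeds this value outside a ball about $s$ whose radius is a large multiple of $\|\mathbf G(s)\|$. By (b), $\mathbf C$ is invertible on that ball, so $Q_N$ is continuous there. ∎

We record one consequence for the linear model:

$$\text{if }N\text{ is fixed and not blind, then }T_N\ge c_Nn\text{ whp, for some }c_N>0.\tag{A.3}$$

Outside a large fixed ball this follows from Lemma 5(a). Inside the ball, $\mathbf C$ is bounded whp and $\mathbf G$ converges uniformly to $E\mathbf G$. The range of $E\mathbf G$ is an affine subspace that does not contain $\mathbf 0$, so $\|E\mathbf G\|$ is bounded away from 0.

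### Proof of Theorem 1

Take any nonrandom $N\to\infty$ with $N^2=o(n)$. Lemmas 2–4 give, whp,

$$T_N\le Q_N(s_N)\le Cn\|\mathbf G(s_N)\|^2\le C(N+nN^{-2r-2a}).$$

If $N$ is a candidate in (2), then $T_{\widehat N}\ge0$ implies $d\pi_n(\widehat N-N)\le T_N$. Therefore, whp,

$$\frac{\widehat N}{N}\le1+\frac{C}{\pi_n}+C\Big(\frac{N^*}{N}\Big)^{2r+2a+1}.$$

Taking $N=N^*$ gives $\widehat N\le CN^*$, a bound that is trivial if $\overline N<N^*$. Together with (A.1), this proves (a). Taking $N=\underline N$ proves (b). ∎

### Proof of Theorem 2

Let $\kappa_N$ be (4) with $\mathcal A_N$ and $\mathcal V_N$ in place of $\mathcal A$ and $\mathcal V$. If the vector $\boldsymbol\ell_N$ represents $\ell$ on $\mathcal V_N$, then

$$\kappa_N=\min_\delta\,(\boldsymbol\ell_N-\boldsymbol\Gamma\delta)^T\boldsymbol\Omega^{-1}(\boldsymbol\ell_N-\boldsymbol\Gamma\delta).$$

The minimizers $\delta_N$ are bounded, by (A.2) and Lemma 2.

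We first show that $\kappa_N\to\kappa$. Projecting any $\delta\in\mathcal A$ on $\mathcal A_N$ gives $\limsup\kappa_N\le\kappa$. For the converse, pass to a subsequence that attains $\liminf\kappa_N$ and along which $\delta_N$ converges weakly to some $\delta\in\mathcal A$. The projections of any $v\in\mathcal V$ on $\mathcal V_N$ converge to $v$ in norm. Hence $\liminf\kappa_N\ge\{\ell(v)-\Gamma(v,\delta)\}^2/\Omega(v)$ for every $v$, and so $\liminf\kappa_N\ge\kappa$.

By Theorem 1 we may restrict attention to $N\le C_1N^*$, where $C_1$ is large enough that $2L_n\le C_1N^*$. Apply Lemma 4 with $x=\sqrt{\pi_n}N^*$ and sum over these $N$. Since $(N^*)^3=o(n)$, $\pi_n\to\infty$, and $\pi_nN^*/n\sim(N^*)^{-4r}$, we obtain

$$\max_N\Xi_N=o_p(1),\qquad\max_N\|\mathbf G(s_N)-E\mathbf G(s_N)\|=o_p\{(N^*)^{-2r}\}.$$

Let $N_1\to\infty$ with $N_1=o(N^*)$. The next statements hold uniformly over $N_1\le N\le C_1N^*$. By Lemma 3, $N^{2r}\mathbf G(s_N)=\boldsymbol\ell_N+o_p(1)$. By Lemma 5(c), $\|\widetilde\eta_N-s_N\|\le CN^{-2r}$ whp. For $\delta$ in any fixed ball, Lemma 5(b) and (A.2) give

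$$N^{2r}\mathbf G(s_N+N^{-2r}\delta)=\boldsymbol\ell_N-\boldsymbol\Gamma\delta+o_p(1),\qquad\mathbf C(s_N+N^{-2r}\delta)=\boldsymbol\Omega+o_p(1).$$

Consequently

$$T_N=nN^{-4r}\{\kappa+o_p(1)\}.\tag{A.4}$$

The criterion in (2) is $O_p(\pi_nN^*)=o_p(n)$ at $N^*$. By (A.3), $\widehat N\to\infty$ in probability. We may therefore choose $N_1$ so that $\widehat N\ge N_1$ whp.

By (A.4), the criterion is $n\kappa N^{-4r}\{1+o_p(1)\}+d\pi_nN$ plus a term free of $N$. With $N=yL_n$, it is proportional to $y^{-4r}\{1+o_p(1)\}/(4r)+y$. The limiting function has a well-separated minimum at $y=1$, so $\widehat N/L_n\to1$.

Finally, $\widetilde\eta_N-\eta=-b_N+O_p(N^{-2r})$ uniformly over this range. By Lemma 1(b), $N^r\int b_{Nl}\to0$ and $N^{2r}\|b_{Nl}\|^2\to c_r\|\alpha_l^{(r)}\|^2$. Hence $N^{2r}\|b_N\|^2\to c_r\sum_l\|\alpha_l^{(r)}\|^2$, which gives the second limit. ∎

### Proof of Theorem 3

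Apply Lemmas 4 and 5 with $N=N^\circ$ and $s=s^\circ$. Since $E\mathbf G(s^\circ)=\mathbf 0$, we have $T_{N^\circ}\le Q_{N^\circ}(s^\circ)=O_p(1)$. Every larger candidate pays an extra penalty of at least $d\pi_n\to\infty$. The finitely many smaller candidates are excluded by (A.3), because $\pi_n=o(n)$. Thus $\widehat N=N^\circ$ whp, and Lemma 5(c) gives $\widetilde\eta_{\widehat N}\to s^\circ$.

The remaining argument follows Fan and Li (2001). Consider all $s$ at which (3) is no larger than at $s^\circ$. They satisfy $Q_{N^\circ}(s)\le O_p(1)+O(n\lambda_n^2)=o_p(n)$. By Lemma 5(a), they are uniformly within $o_p(1)$ of $s^\circ$. The criterion is continuous there, so a global minimizer exists whp.

The norms $\|\cdot\|_n$ and $\|\cdot\|$ are equivalent on $\mathcal S_{N^\circ}$ whp. Each component that is nonzero in $s^\circ$ is therefore nonzero in such an $s$, and receives the maximal penalty in both. It follows that $Q_{N^\circ}(s)\le Q_{N^\circ}(s^\circ)$, and so $\|s-s^\circ\|=O_p(n^{-1/2})$.

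In such a neighborhood $\mathbf G=O_p(n^{-1/2})$, while $\mathbf C^{-1}$ and the derivatives of $\mathbf G$ and $\mathbf C$ are $O_p(1)$. The gradient of $Q_{N^\circ}$ is thus $O_p(\sqrt n)$. If $s_l^\circ=0$ and $s_l\ne0$, then deleting $s_l$ changes (3) by at most $\{O_p(\sqrt n)-cn\lambda_n\}\|s_l\|$. This is negative whp, so every global minimizer has $s_l=0$. ∎

### Proof of Theorem 4

Write $\mathbf e_i=\boldsymbol\Sigma^{1/2}\boldsymbol\xi_i$, and let $\boldsymbol\xi\in\mathbb R^{nm}$ be the stacked standard normal vector. For $N\in\mathcal D_n$ define

$$\mathbf U=n^{-1/2}\sum_i\mathbf Z_i^T\mathbf e_i,\qquad\mathbf W=n^{-1/2}\sum_i\mathbf Z_i^Tb_N(\mathbf X_i),\qquad\bar{\mathbf C}=n^{-1}\sum_i\mathbf Z_i^T\boldsymbol\Sigma\mathbf Z_i.$$

Here $s_N$ is the $L_2$ projection of $\eta$ on $\mathcal A_N$. The calculation in Example 1 gives $E\mathbf W=\mathbf 0$, and so $E\|\mathbf W\|^2\le CN\|b_N\|_\infty^2$.

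Put $\zeta_N=n^{-\beta}/N+N/\sqrt n$ and $\beta'=\min(\beta,1/2-2\gamma)>0$. Then $\|b_N\|_\infty\le C\zeta_N$ by Lemma 1(a), and $N\zeta_N\le2n^{-\beta'}$.

Let $\mathcal G$ be the event that, for all $N\in\mathcal D_n$,

$$\Xi_N+\|\bar{\mathbf C}-\boldsymbol\Omega\|\le\frac{N\log n}{\sqrt n},\qquad\|\mathbf U\|\le\sqrt N\log n,\qquad\|\mathbf W\|\le\sqrt N\zeta_N\log n.$$

By second-moment bounds as in Lemma 4, each inequality fails with probability $O(1/\log^2n)$. Since $\mathcal D_n$ has $J=O(\log n)$ elements, $P(\mathcal G)\to1$.

Now fix the covariates, and regard $\mathcal G$ as a set of values of $\boldsymbol\xi$, which we may assume is nonempty. Write $x\preceq y$ for $x\le C(\log n)^Cy$.

*Step 1: An exactly chi-squared path.* Define

$$T_N^0=\min_{\mathbf t}(\mathbf U-\boldsymbol\Gamma\mathbf t)^T\bar{\mathbf C}^{-1}(\mathbf U-\boldsymbol\Gamma\mathbf t)=\sup_{v\in\mathcal W_N}\frac{(v^T\mathbf U)^2}{v^T\bar{\mathbf C}v},$$

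where $\mathcal W_N=\{v\in\mathcal V_N:\boldsymbol\Gamma^Tv=\mathbf 0\}$. By (A.2), $\dim\mathcal W_N=\nu_N$.

For uniform covariates, $\Gamma(v,\delta)$ is the inner product of $\delta$ with

$$\sum_k\Big\{(\mathbf 1^T\mathbf M_k\mathbf 1)\int v_k+\operatorname{tr}(\mathbf M_k)\Big(v_k-\int v_k\Big)\Big\}.$$

This function lies in $\mathcal A_N$ when $v\in\mathcal V_N$. So $v\in\mathcal W_N$ exactly when it vanishes, and the spaces $\mathcal W_N$ are nested along $\mathcal D_n$.

Thus $T_N^0=\|\mathbf P_N\boldsymbol\xi\|^2$, where the $\mathbf P_N$ are the orthogonal projections on the nested spaces $\{(\boldsymbol\Sigma^{1/2}\mathbf z_i(v))_{i\le n}:v\in\mathcal W_N\}$. These have dimension $\nu_N$, because $\bar{\mathbf C}$ is invertible. The vector $(T_N^0)$ therefore has exactly the chi-squared law in the theorem.

*Step 2: The remainder has small size and small Lipschitz constant.* The minimizer in Step 1 is

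$$\hat{\mathbf t}=(\boldsymbol\Gamma^T\bar{\mathbf C}^{-1}\boldsymbol\Gamma)^{-1}\boldsymbol\Gamma^T\bar{\mathbf C}^{-1}\mathbf U.$$

Parametrize $s=s_N+\mathbf t/\sqrt n$ with $\mathbf t=\hat{\mathbf t}+\boldsymbol\tau$. On $\mathcal G$, Lemma 5(c) confines all minimizers of $Q_N$ to $\|\boldsymbol\tau\|\le\Lambda_N$, for a nonrandom $\Lambda_N\preceq\sqrt N$.

Put $\mathbf H=\mathbf U+\mathbf W-\boldsymbol\Gamma_n\mathbf t$ and $\mathbf H_0=\mathbf U-\boldsymbol\Gamma\mathbf t$. Then $Q_N(s)=\mathbf H^T\mathbf C(s)^{-1}\mathbf H$, so

$$T_N-T_N^0=\min_{\|\boldsymbol\tau\|\le\Lambda_N}\big\{\boldsymbol\tau^T\boldsymbol\Gamma^T\bar{\mathbf C}^{-1}\boldsymbol\Gamma\boldsymbol\tau+\Delta(\boldsymbol\xi,\boldsymbol\tau)\big\},\tag{A.5}$$

where

$$\Delta=(\mathbf H-\mathbf H_0)^T\bar{\mathbf C}^{-1}(\mathbf H+\mathbf H_0)+\mathbf H^T\{\mathbf C(s)^{-1}-\bar{\mathbf C}^{-1}\}\mathbf H.$$

Fix $\boldsymbol\tau$ in this ball. We bound each factor, and its Lipschitz constant in $\boldsymbol\xi$, on $\mathcal G$.

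- The vectors $\mathbf t$, $\mathbf H$, and $\mathbf H_0$ have norm $\preceq\sqrt N$. They are $O(1)$-Lipschitz, because the linear map $\boldsymbol\xi\mapsto\mathbf U$ has norm $\|\bar{\mathbf C}\|^{1/2}$.
- The difference $\mathbf H-\mathbf H_0=\mathbf W-(\boldsymbol\Gamma_n-\boldsymbol\Gamma)\mathbf t$ has norm $\preceq\sqrt N\zeta_N$ and Lipschitz constant $\preceq\zeta_N$.
- Lemma 5(b) and (A.2) give $\|\mathbf C(s)-\bar{\mathbf C}\|\preceq\zeta_N$. Write $\mathbf C(s)=\mathbf F^T\mathbf F$, where $\mathbf F$ has rows $n^{-1/2}\mathbf g_i(s)^T$ and norm $O(1)$. The stacked residuals $\mathbf e_i+b_N(\mathbf X_i)-\mathbf B_i\mathbf t/\sqrt n$ are $O(1)$-Lipschitz, and $\|\mathbf Z_i\|\le C\sqrt N$. So $\mathbf F$ and $\mathbf C(s)$ have Lipschitz constant $O(\sqrt{N/n})$. Hence $\mathbf C(s)^{-1}-\bar{\mathbf C}^{-1}$ has norm and Lipschitz constant $\preceq\zeta_N$.

Telescoping the products between any two points of $\mathcal G$ shows that $\Delta$ has size and Lipschitz constant $\preceq N\zeta_N\preceq n^{-\beta'}$. The quadratic term in (A.5) is nonnegative, vanishes at $\boldsymbol\tau=\mathbf 0$, and is free of $\boldsymbol\xi$. The same two bounds therefore hold for $T_N-T_N^0$.

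Extend each of these real functions from $\mathcal G$ to $\mathbb R^{nm}$, preserving both bounds. Let $\mathbf R(\boldsymbol\xi)\in\mathbb R^J$ consist of the first extension and the successive differences. For large $n$, $\mathbf R$ has norm and Lipschitz constant at most $h=n^{-\beta'/2}$.

*Step 3: Change of variables.* Let $\mathbf S=(S_1,\dots,S_J)$ be the increments of $(T_N^0)$, starting from 0. They are independent chi-squared variables with degrees of freedom $d_j\ge1$, because $\nu_1\ge Kd(r-1)$ and $\nu_{2N}-\nu_N=KdN$.

Condition on the directions of the corresponding orthogonal components of $\boldsymbol\xi$, and on its remaining component. These are independent of $\mathbf S$. After conditioning, $\boldsymbol\xi$ is an isometric function of the radii $\sqrt{S_j}$.

For $\mathbf x\in\mathbb R^J$, let $\Psi(\mathbf x)$ be $\mathbf R$ evaluated at the radii $\max(x_j,\sqrt h)^{1/2}$. Then $\|\Psi\|\le h$, and $\Psi$ has Lipschitz constant at most $h^{3/4}$. So $\Phi(\mathbf x)=\mathbf x+\Psi(\mathbf x)$ is a bi-Lipschitz bijection, with Jacobian $1+O(Jh^{3/4})$ almost everywhere.

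Let $\mathcal E=\{\mathbf x:x_j\ge d_j\sqrt h\text{ for all }j\}$. The Chernoff bound $P(\chi_k^2\le ky)\le(ey)^{k/2}$, $0<y<1$, gives $P(\mathbf S\notin\mathcal E)\le CJh^{1/4}$. On $\mathcal G\cap\{\mathbf S\in\mathcal E\}$, the increments of $\mathbf T$ equal $\Phi(\mathbf S)$.

Let $p$ be the density of $\mathbf S$. Within distance $h$ of $\mathcal E$, the partial derivatives of $\log p$ are $O(h^{-1/2})$. Hence $p\{\Phi(\mathbf x)\}=p(\mathbf x)\{1+O(J\sqrt h)\}$ on $\mathcal E$. For every Borel set $\mathcal B$,

$$P(\mathbf S\in\mathcal B)\ge\int_{\mathcal E\cap\Phi^{-1}(\mathcal B)}p\{\Phi(\mathbf x)\}\,|\det D\Phi(\mathbf x)|\,d\mathbf x\ge P\{\Phi(\mathbf S)\in\mathcal B\}-CJh^{1/4}.$$

Taking complements gives the reverse bound. Given the covariates, the total variation distance is thus at most $P(\mathcal G^c\mid\mathbf X_1,\dots,\mathbf X_n)+CJh^{1/4}$. Averaging over the covariates completes the proof. ∎

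### Proof of Corollary 1

First take $\eta=0$, so that $s_N=0$. On $\mathcal G$, every minimizer in (A.5) has $\|\boldsymbol\tau\|^2\le C\sup|\Delta|=o(1)$.

Given the covariates, $\hat{\mathbf t}$ is centered Gaussian with covariance $(\boldsymbol\Gamma^T\bar{\mathbf C}^{-1}\boldsymbol\Gamma)^{-1}$. Whp this covariance is at least $c\mathbf I_{D_N}$ for all $N\in\mathcal D_n$. The Chernoff bound above then shows that, whp, $\|\widetilde\eta_N\|^2\ge cN/n$ for all $N\in\mathcal D_n$ with $N\ge n^\theta$.

The hypothesis therefore implies $\check N=O_p(n^\theta)$. Choose a power of two $L\asymp n^\theta$ with $\liminf P_0(\check N\le L)\ge1-\varepsilon$.

Now let $\eta_n(x)=(2\pi L)^{-q}\cos(2\pi Lx^{(1)})$. This function belongs to $\mathcal H_q$ and has slope $O(n^{-\theta(q-1)})$. Theorem 4 applies to both $0$ and $\eta_n$, so $\liminf P_{\eta_n}(\check N\le L)\ge1-\varepsilon$.

On the event $\check N\le L$ we have $\widetilde\eta_{\check N}\in\mathcal A_L$. The function $\cos(2\pi t)$ is at positive distance from the polynomials of degree below $r$ on $[0,1]$. Applying this on each of the $L$ subintervals gives $\operatorname{dist}(\eta_n,\mathcal A_L)\ge cL^{-q}$. ∎

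### Proof of Theorem 5

Let $N_q$ be the smallest power of 2 that is at least $n^{1/(2q+1)}$. It belongs to $\mathcal D_n$ for large $n$. For $\eta\in\mathcal H_q$ and $N\ge N_q$, Lemma 1(a) gives

$$\|E\mathbf G(s_N)\|\le C\|b_N\|_\infty\le CN^{-q}\le C\sqrt{N/n}.$$

Apply Lemma 4 with $x=N$, followed by Lemma 5(c). This gives $\|\widetilde\eta_N-\eta\|\le C_0\sqrt{N/n}$ for all $N\in\mathcal D_n$ with $N\ge N_q$, except on an event of probability at most $C\sum_N(1/N+N^2/n)$. That sum tends to 0, and the constants are uniform over $\mathcal H_q$.

If $A\ge4C_0^2$, then $N^\dagger\le N_q$ outside the exceptional event. The definition of $N^\dagger$ then gives

$$\|\widetilde\eta_{N^\dagger}-\eta\|\le(\sqrt A+C_0)\sqrt{N_q/n}\le Cn^{-q/(2q+1)}.\qquad∎$$
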